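# Tight Height-Dependent Approximation for Multiple Strip Packing with at Least Two Strips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Strip Packing (MSP) asks for a packing of rectangles, without rotations, into $k$ strips of unit width so that the highest strip is as low as possible. Let $h_{\max}$ be the height of the tallest rectangle. For every fixed integer $q\ge 2$ we give a polynomial-time algorithm that, for any $k\ge2$, finds a packing of height at most
$$\max\{q\,h_{\max},\ (1+1/q)\,OPT\}.$$
For $k\geq 2$ this strengthens both known guarantees, $2\,OPT$ and $(1+\varepsilon)OPT+h_{\max}$. It also determines the approximability of MSP with $k\ge 2$ on instances with $h_{\max}\le\alpha\,OPT$, for every fixed rational $\alpha\in(0,1]$. With $m=\lfloor1/\alpha\rfloor$, the ratio $\max\{(m+1)\alpha,\,1+\frac1{m+1}\}$ is attained, and no smaller ratio is possible unless $\mathcal P=\mathcal{NP}$.

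**Key words:** strip packing, approximation algorithms, inapproximability

## 1 Introduction

An instance of Multiple Strip Packing (MSP) consists of a number $k$ and a list $L=\{r_1,\dots,r_n\}$ of rectangles with rational widths $w(r)$ and heights $h(r)$ in $(0,1]$. The rectangles must be placed axis-parallel, without rotation or overlap, into $k$ copies $S_1,\dots,S_k$ of $[0,1]\times[0,\infty)$. The height of a packing is the largest height reached in any strip. In scheduling terms, the strips are identical clusters and each job needs consecutive processors of one cluster.

We write $OPT(L)$ for the optimal height, $A(L)$ for the height obtained by an algorithm $A$, and $h_{\max}$ for the largest height in $L$. For a set $F$ of rectangles, $SIZE(F)$ is its total area and $w(F)$ its total width. An algorithm has *absolute ratio* $\rho$ on a class of instances if $A(L)\le\rho\,OPT(L)$ throughout the class. We assume $k<n$, since otherwise each rectangle can have its own strip.

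**Known Results.** Zhuk [13] proved that MSP has no absolute ratio below 2 unless $\mathcal P=\mathcal{NP}$. Ye, Han and Zhang [12] obtained ratio $2+\varepsilon$. Bougeret, Dutot, Jansen, Otte and Trystram [2] reached ratio 2 for every $k$. They also gave an asymptotic fully polynomial approximation scheme, with guarantee $(1+\varepsilon)OPT(L)+6h_{\max}$ when $k\ge128/\varepsilon^3$.

Jansen and Rau [9] achieved ratio 2 in linear time for $k\ge3$. They also obtained height $(1+\varepsilon)OPT(L)+h_{\max}$ for every $k$, which is the result closest to ours. Edler et al. [4] recently gave practically efficient algorithms for the non-contiguous variant, with ratios $9/4$ and $2+\mathcal O(1/k)$. For a single strip, Steinberg [11] obtained ratio 2 and Harren et al. [7] obtained ratio $5/3+\varepsilon$.

**Our Results.** For every fixed $q\ge2$ we present a polynomial-time algorithm $A_q$ with
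$$A_q(L)\le\max\{q\,h_{\max},\ (1+1/q)\,OPT(L)\}$$
for all $k\ge2$, where $k$ is part of the input (Theorem 6). Already $A_2$ gives $\max\{2h_{\max},\frac32OPT(L)\}$. This never exceeds the bound $2\,OPT(L)$ of [2], and it is smaller unless a single rectangle is as tall as the optimal packing.

These bounds are optimal in the following sense (Theorem 7). For $k\ge2$ and fixed rational $\alpha\in(0,1]$, the best ratio achievable in polynomial time on instances with $h_{\max}\le\alpha\,OPT(L)$ is, unless $\mathcal P=\mathcal{NP}$, exactly
$$\rho(\alpha)=\max\Big\{(m+1)\alpha,\ 1+\frac1{m+1}\Big\},\qquad m=\lfloor1/\alpha\rfloor. \tag{1}$$
The earlier results give $\min\{2,1+\alpha+\varepsilon\}$. We have $\rho(\alpha)\le1+\alpha$, with equality only if $1/\alpha$ is an integer.

| $\alpha$ | $1$ | $3/4$ | $1/2$ | $4/9$ | $5/16$ |
|---|---|---|---|---|---|
| [2, 9] | $2$ | $7/4+\varepsilon$ | $3/2+\varepsilon$ | $13/9+\varepsilon$ | $21/16+\varepsilon$ |
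| $\rho(\alpha)$ | $2$ | $3/2$ | $3/2$ | $4/3$ | $5/4$ |

As a consequence, for $k\ge2$ and fixed $\varepsilon$ the error $\varepsilon\,OPT(L)+h_{\max}$ of [9] can be replaced by the larger of its two terms (Corollary 1). The improvement concerns the height only. For small $k$ our running time is a polynomial of high degree, as in [2].

**Organisation of the Paper.** Section 2 collects the packing tools. Section 3 constructs $A_q$, treating two strips, a bounded number of strips and a large number of strips in turn. Section 4 proves the lower bound.

## 2 Packing tools

We rely on three published results. The first is a special case of Steinberg's theorem.

**Theorem 1 (Steinberg [11]).** *Rectangles with widths at most $u$, heights at most $v/2$ and total area at most $uv/2$ can be packed in polynomial time into a box of width $u$ and height $v$.*

Next consider one-dimensional items with sizes in $(0,B]$ and nonnegative *demands*. A *configuration* is a multiset of items of total size at most $B$. A *fractional packing* gives nonnegative weights to configurations so that each item is covered, counting multiplicities, by at least its demand. Let $LIN$ be the least total weight of a fractional packing.

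**Theorem 2 (Karmarkar & Karp [10]).** *There are a constant $K$ and a polynomial-time algorithm that packs items with unit demands into at most $g(LIN)$ bins of capacity $B$, where $g(x)=x+K\log_2^2(x+2)$.*

We apply this through the standard grouping argument of [6, 3].

**Lemma 1.** *Let the items be divided into $p$ classes. Let each class be sorted by non-increasing size and cut into consecutive groups, all but the last of total demand at least $D$. Regard each group as one item whose size is the largest size in the group. Then the groups can be packed in polynomial time into at most $g(LIN/D+p)$ bins, where $LIN$ refers to the original items and demands.*

*Proof.* In an optimal fractional packing, replace each item by a copy of the group that follows its own group, and delete the items of the last groups. No size increases. Every group except the first of its class is now covered with weight at least $D$. Divide all weights by $D$, add one bin for each first group, and apply Theorem 2. ∎

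**Theorem 3 (Bansal et al. [1]).** *For every fixed $\delta>0$ there is a polynomial-time algorithm that, given rectangles and a box, packs a subset without rotations whose area is at least $1-\delta$ times the largest packable area.*

An extension to constantly many bins is used in [2]. We derive the version we need directly from Theorem 3.

**Lemma 2.** *Fix $k\ge2$ and $\delta\in(0,1)$. If $L$ fits into $k$ unit squares, then in polynomial time we can pack all of $L$ into them except for a set of area at most $\delta$.*

*Proof.* Put $t=2k-1$ and $W=4^{t+1}$. Let $a_0=a_t=0$ and $a_j=4^j$ for $1\le j<t$. Let $e_j=1$ for odd $j$ and $e_j=0$ for even $j$. Add to $L$ the following rectangles:

- for $1\le j\le t$, *bar* $j$, of width $W-a_{j-1}-a_j-e_j$ and height 1;
- for $1\le j<t$, *key* $j$, of width $a_j$ and height 2.

Everything fits into a $W\times t$ box. Put bar $j$ into the $j$th unit row, and put key $j$ across rows $j$ and $j+1$, alternately against the left and the right wall. This leaves a unit square in each of the $k$ odd rows. Hence Theorem 3 with accuracy $\delta/(Wt)$ omits area at most $\delta<1$. In particular it packs all bars and keys.

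In the computed packing the bars, being wider than $W/2$, occupy the $t$ unit rows in some order. Call the row of bar $j$ row $j$. We show by downward induction that key $j$ occupies exactly rows $j$ and $j+1$. A row $i<j$ has free width at most $a_{j-2}+a_{j-1}+1<a_j$. A row $i>j+1$ has, by induction, free width at most 1 beside its bar and keys. So key $j$ meets only rows $j$ and $j+1$. Since it has height 2, these rows are adjacent and it runs through both.

It follows that odd and even rows alternate and that the even rows are full. The free space of each odd row consists of boxes of height 1 and total width 1. Pushing these boxes together gives one unit square per odd row. ∎

## 3 A tight approximation for MSP

Fix an integer $q\ge2$ and put
$$T=q^2,\qquad H=q^2+q.$$
In this section heights are rescaled and may exceed 1. An instance is *normal* if $h_{\max}\le q+1$ and $OPT(L)\le T$. We show how to pack a normal instance with height $H$. A binary search then yields $A_q$.

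A rectangle is *tall* if its height exceeds $q$. We use the following observation several times.

$(*)$ In a packing of height at most $T$, the interior of every tall rectangle meets one of the $q-1$ lines $y=q,2q,\dots,(q-1)q$. Hence the tall rectangles of one strip can be arranged on $q-1$ shelves.

### 3.1 Two strips

Lemma 2 packs everything with height $T$ except for a set of tiny area. Following the strategy that Harren et al. [7] use for one strip, we rearrange the packing to open room for this set. We may use the first strip up to height $H$, and the space of height $q$ above the second strip.

**Lemma 3.** *There is a constant $\gamma=\gamma(q)\in(0,1)$ with the following property. Let a set $P$ be given with a packing into $[0,1]\times[0,T]$, and let $R$ be a further set with $SIZE(R)\le\gamma$. Suppose all widths are at most 1 and all heights at most $q+1$. Then $P\cup R$ can be packed in polynomial time into a $1\times H$ box, the main box, and a $1\times q$ box, the roof.*

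The proof occupies the rest of this subsection. Put
$$c=\frac1{64q^2},\qquad b=\frac c{4q}.$$
We will choose $\gamma\le b$.

**Columns.** A *column* is a vertical line at an abscissa $x\in(0,1)$ that contains no edge of a rectangle of $P$. If it meets $i$ tall rectangles, then $i\le q-1$, and they leave $i+1$ *gaps* in $[0,T]$, possibly of length zero. The gaps may contain other rectangles. The column is *loose* if some gap has length at least 1, and *tight* otherwise.

**Lemma 4.** *(a) A tight column meets exactly $q-1$ tall rectangles. The other rectangles it meets have heights below 1 and total height below $q$.*

*(b) A loose column $x$ contains an interval $J(x)\subseteq[0,T]$ with $1\le|J(x)|\le q$ such that each rectangle met by $x$ either lies vertically inside $J(x)$ or misses its interior.*

*Proof.* (a) With at most $q-2$ tall rectangles there are at most $q-1$ gaps, of total length at least $T-(q-2)(q+1)=q+2$. Such a column is loose. So a tight column has exactly $q$ gaps, each shorter than 1.

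(b) Take a gap of length at least 1, with lower end $y$. If it contains a rectangle of height at least 1, let $J(x)$ be the vertical extent of that rectangle, which is not tall. Otherwise take $[y,y+1]$, and extend it to the top of the rectangle cut by $y+1$, if there is one. The length is then below $2\le q$. ∎

We choose $J(x)$ to be constant between consecutive abscissas of vertical edges. All sets of columns below are then finite unions of intervals and can be computed in polynomial time. We distinguish two cases according to the measure of the loose columns.

**Few loose columns.** Suppose that the loose columns have measure at most $b/T$. We repack everything, filling the roof by the next lemma.

**Lemma 5.** *Let $F$ be a set of rectangles of height at most 1. In polynomial time we can pack a subset $F_1$ into the roof such that*

1. *$F_1=F$ or $SIZE(F_1)\ge(q-1)/2$, and*
2. *for every $u$, if the rectangles of $F$ wider than $u$ have total height at most $q$, then they all belong to $F_1$.*

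*Proof.* Sort $F$ by non-increasing width. Let $F_1$ be the longest prefix that has total height at most $q$ or area at most $q/2$. It fits into the roof, as a stack or by Theorem 1, and it has property 2.

If $F_1\ne F$, let $r$ be the next rectangle. Then $F_1\cup\{r\}$ has total height above $q$ and area above $q/2$. If $w(r)\ge1/2$, then $F_1$ has total height above $q-1$ and all its widths are at least $1/2$. If $w(r)<1/2$, then $r$ has area below $1/2$. Either way $SIZE(F_1)>(q-1)/2$. ∎

Let $R'$ consist of $R$ and the rectangles of $P$ that meet no tight column. Split the rest of $P$ into the tall rectangles $U$ and the others $F$. By Lemma 4(a), all heights in $F$ are below 1, and
$$SIZE(R')\le2b,\qquad SIZE(F)\le q+b,\qquad w(U)\ge(q-1)(1-b/T). \tag{2}$$

*Case 1: $SIZE(F)\le q-c$.* By $(*)$ we can put $U$ on $q-1$ shelves of height $q+1$. This leaves one more shelf of height $q+1$ in the main box. The rectangles of $R'$ higher than 1 have total width at most $2b$, and we place them on this shelf. A box of width $u=1-2b=1-c/(2q)$ and height $q+1$ stays free.

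Let $F'$ consist of $F$ and the rest of $R'$. Then $SIZE(F')\le q-c/2=qu$, so the rectangles of $F'$ wider than $u$ have total height at most $q$. Apply Lemma 5 to $F'$. The rectangles that remain have widths at most $u$, heights at most 1, and area at most
$$q-\frac c2-\frac{q-1}2=\frac{q+1}2-\frac c2\le\frac{u(q+1)}2.$$
They fit into the free box by Theorem 1.

*Case 2: $SIZE(F)>q-c$.* Now $SIZE(U)<q(q-1)+c$, and (2) gives
$$\sum_{r\in U}w(r)\,(h(r)-q)=SIZE(U)-q\,w(U)\le c+b\le2c.$$
Hence the set $U'$ of rectangles in $U$ higher than $q+\frac1{4q}$ has $w(U')\le8qc=\frac1{8q}$.

By $(*)$ we can put $U\setminus U'$ on $q-1$ shelves of total height at most $T-q+\frac14$. Above them, Theorem 1 packs the rectangles of $R'$ of height at most $\frac18$ into a $1\times\frac14$ box. The height left in the main box is at least $2q-\frac12\ge q+\frac32$. In this space we place $U'$ and the rest of $R'$ side by side, using width at most $\frac1{8q}+16b\le\frac1{4q}$. A box of width $u=1-\frac1{4q}$ and height $v=q+\frac32$ stays free, and
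$$uv=q+\frac54-\frac3{8q}\ge q+1+\frac1{16}.$$

The rectangles of $F$ wider than $u$ all extend over $[\frac14,\frac34]$, so they meet a common tight column. Their total height is therefore below $q$. Apply Lemma 5 to $F$. The rectangles that remain have widths at most $u$, heights at most 1 and, by (2), area at most $\frac{q+1}2+b\le\frac{uv}2$. They fit into the free box by Theorem 1.

**Many loose columns.** Now suppose that the loose columns have measure above $b/T$. We keep most of the packing and open a slot inside one narrow vertical slab. Put
$$\eta=\frac1{20},\qquad\mu=\frac b{800\,T^3},\qquad\tau=\frac\mu{2q+1}.$$
Fix a rational $\sigma\in(0,1)$ so small that
$$(\sigma+\sigma^2)\cdot g\Big(\frac{1-\tau+2\sigma^2}{\sigma}+1\Big)\le1-\frac\tau2. \tag{3}$$
This is possible because the left side tends to $1-\tau$ as $\sigma\to0$.

Cut $[0,T]$ into $20T$ intervals of length $\eta$. By the pigeonhole principle there are two of them, $Y_1$ and $Y_2$, and a set $X_0$ of loose columns of measure at least $2\mu$, such that for all $x\in X_0$ the interval $J(x)$ starts in $Y_1$ and ends in $Y_2$.

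Let $I\subseteq[0,1]$ be an open interval, and consider a rectangle of $P$ whose horizontal projection meets $I$. We call it *spanning* if its projection contains $I$, *thin* if its width is at most $\sigma^2|I|$, and *irregular* otherwise.

**Lemma 6.** *There is a constant $\lambda_0=\lambda_0(q)>0$ such that we can find in polynomial time an interval $I$ of length $\lambda\in[\lambda_0,\frac\eta{6T}]$ with $|X_0\cap I|\ge\mu\lambda$ whose irregular rectangles have total height at most $\eta$.*

*Proof.* For a dyadic interval $I\subseteq[0,1]$ let $e(I)$ be the total height of its irregular rectangles. If $r$ is irregular for $I$, then $I$ contains an endpoint of the projection of $r$, and $|I|<w(r)/\sigma^2$. So $r$ is irregular for at most two intervals of each length, and the lengths concerned sum to at most $2w(r)/\sigma^2$. Summing over all dyadic intervals gives
$$\sum_I|I|\,e(I)\le\sum_{r\in P}\frac{4w(r)h(r)}{\sigma^2}\le\frac{4T}{\sigma^2}.$$

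Consider the $\lceil4T/(\sigma^2\eta\mu)\rceil$ largest dyadic lengths not exceeding $\eta/(6T)$, and let $\lambda_0$ be the smallest of them. For one of these lengths, the intervals of that length contribute at most $\eta\mu$ to the sum. Those among them with $e(I)>\eta$ have total length at most $\mu$. The others thus contain a part of $X_0$ of measure at least $\mu$, and in one of them $X_0$ has density at least $\mu$. There are only constantly many intervals to test. ∎

Fix this $I$, put $X=X_0\cap I$, and set
$$\gamma=\min\{b,\ \eta\tau\lambda_0/2\}.$$
Let $\ell^-$ and $\ell^+$ be the least and the greatest value of $|J(x)|$ for $x\in X$. Then $1\le\ell^-\le\ell^+\le q$ and $\ell^+-\ell^-\le2\eta$. We proceed in four steps, setting aside some rectangles of height at most $\eta$ in a pool $\Phi$.

*Step 1: clearing the intervals $J(x)$.* Move the irregular rectangles to $\Phi$. Then remove every other rectangle that, for some $x\in X$, is met by $x$ and lies vertically inside $J(x)$. Each of these is spanning or thin, and we treat them as follows.

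- The spanning rectangles that lie inside $J(x)$ for *all* $x\in X$ are stacked at the bottom of the roof.
- Any other removed spanning rectangle lies inside some $J(x)$ and misses the interior of some $J(x')$. Its vertical extent is therefore contained in $Y_1$ or in $Y_2$. These rectangles have heights at most $\eta$ and total height at most $2\eta$. They go to $\Phi$.
- The thin rectangles lie in a slab of width $3\lambda$, so their area is at most $3\lambda T\le\eta/2$. The removed ones of height at most $\eta$ go to $\Phi$. The other removed ones have total width at most $1/2$, and we put them side by side on top of the stack in the roof.

Each thin rectangle in the roof shared an interval $J(x)$ of one column with the whole stack. So the roof is filled to height at most $\ell^+$.

*Step 2: opening a box.* The intervals $J(x)$, $x\in X$, have a common interior point $y^*$, and no remaining spanning rectangle meets the interior of any of them. Let $z_1$ be the highest top edge of a remaining spanning rectangle below $y^*$, or 0 if there is none. Let $z_2$ be the lowest bottom edge of one above $y^*$, or $T$ if there is none. Then $J(x)\subseteq[z_1,z_2]$ for all $x\in X$.

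A thin rectangle overlaps every spanning rectangle horizontally. So it either lies vertically inside $[z_1,z_2]$ or misses $(z_1,z_2)$. Take out the set $N$ of remaining thin rectangles of the first kind. Now $I\times(z_1,z_2)$ is empty.

Lift by $\Delta=q+1-\ell^-$ every rectangle of the packing whose bottom edge is at height $z_2$ or more. This causes no overlap, because an unlifted rectangle lies below each lifted rectangle that it overlaps horizontally. The packing now has height at most $T+\Delta\le H$. It contains an empty box $Q$ of width $\lambda$ and height
$$B=z_2-z_1+\Delta\ge q+1.$$

*Step 3: packing $N$ into less width.* View each $r\in N$ as an item of size $h(r)$ and demand $w(r)/\lambda$, with bin capacity $B$. In the original packing, the rectangles of $N$ met by a column form a configuration. Weighting columns by their measure divided by $\lambda$ gives a fractional packing of weight at most $1+2\sigma^2$.

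The configurations coming from $X$ have weight at least $\mu$. By Step 1, each of them has size at most $z_2-z_1-\ell^-=B-(q+1)$. Dissolve weight $\tau$ of these configurations, cutting each by Next Fit into parts of size at most $q+1$. Two consecutive parts together exceed $q+1$, and the total size is at most $q^2$. So each configuration yields at most $2q$ parts, and the parts have total weight at most $2q\tau=\mu-\tau$. After splitting weights as needed, we can add them to the other configurations from $X$, at most one part to each. Hence
$$LIN\le1-\tau+2\sigma^2.$$

Sort $N$ by non-increasing height and cut it into groups, closing a group as soon as its demand reaches $\sigma$. Each group fits on a shelf of width $(\sigma+\sigma^2)\lambda$. Lemma 1 with $D=\sigma$ and $p=1$ arranges these shelves in piles of height at most $B$. By (3), the piles have total width at most $(1-\tau/2)\lambda$. We put them into $Q$.

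A slot of width $\tau\lambda/2$ and height at least $q+1$ stays free. The rectangles of $R$ higher than $\eta$ have total width at most $\gamma/\eta\le\tau\lambda/2$, and we place them in the slot. The rest of $R$ goes to $\Phi$.

*Step 4: packing the pool.* All heights in $\Phi$ are at most $\eta$, and
$$SIZE(\Phi)\le\eta+2\eta+\eta/2+\gamma\le4\eta.$$
By Theorem 1, $\Phi$ fits into a box of width 1 and height $8\eta=2/5$. The unused height at the top of the main box is at least $H-T-\Delta=\ell^--1$. At the top of the roof it is at least $q-\ell^+$. These two numbers sum to at least $q-1-2\eta\ge9/10$, so one of them exceeds $2/5$. We place $\Phi$ there. This completes the proof of Lemma 3. ∎

### 3.2 A bounded number of strips

Lemma 3 changes only two strips, so it serves for every constant $k\ge2$.

**Algorithm 4**

1. *Divide all heights by $T$, apply Lemma 2 with $\delta=\gamma/T$, and scale back. This packs $S_1,\dots,S_k$ with height at most $T$ and leaves a set $R$ with $SIZE(R)\le\gamma$.*
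2. *Apply Lemma 3 to $R$ and the packing in $S_1$.*
3. *Put the main box into $S_1$, and put the roof into $S_2$ at height $T$.*

Since $T+q=H$, Lemmas 2 and 3 give the following.

**Lemma 7.** *For fixed $q\geq 2$ and $k\ge2$, Algorithm 4 packs every normal instance with height at most $H$ in polynomial time.*

### 3.3 A large number of strips

For large $k$ we build stacks of rectangles of similar width and pack them as one-dimensional items, in the manner of Caprara [3]. The analysis mixes the true heights with a step function of the kind used by Fekete and Schepers [5].

**Algorithm 5**

1. *Divide $L$ into three classes, with heights in $(q,q+1]$, in $(\frac H{q+2},q]$ and in $(0,\frac H{q+2}]$.*
2. *Sort each class by non-increasing width and cut it by Next Fit into stacks of height at most $H$. The width of a stack is that of its widest rectangle.*
3. *Pack the widths of the stacks into unit bins by Theorem 2. Place the stacks of each bin side by side in one strip.*

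**Lemma 8.** *There is an absolute constant $C$ such that for $k\ge k_0(q):=Cq^3\log_2^2q$, Algorithm 5 packs every normal instance into $k$ strips with height at most $H$. Its running time is polynomial in the input size, with a degree independent of $q$.*

*Proof.* Only the number of strips needs an argument. Put $\nu=\frac1{q(q+2)}$. Give each rectangle the size $w(r)$ and the demand
$$d(r)=\Big(1-\frac\nu2\Big)\frac{h(r)}T+\frac\nu2\cdot\frac{\chi(r)}{q-1},$$
where $\chi(r)=1$ if $r$ is tall and $\chi(r)=0$ otherwise.

Take a packing of height at most $T$ into $k$ strips. Its horizontal lines, weighted by their measure divided by $T$, form a fractional packing of weight $k$ for the demands $h(r)/T$. The lines of $(*)$, each with weight $1/(q-1)$, form one of weight $k$ for the demands $\chi(r)/(q-1)$. A convex combination of the two shows that $LIN\le k$ for the demands $d$.

Now consider a stack that is not the last of its class. In the first class it contains $q$ tall rectangles, so its demand exceeds
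$$1-\frac\nu2+\frac{\nu q}{2(q-1)}=1+\frac\nu{2(q-1)}.$$
In the second class it contains at least $q+1$ rectangles. In the third class it falls short of height $H$ by less than $H/(q+2)$. In both of these cases its height exceeds $\frac{q+1}{q+2}H=(1+\nu)T$, so its demand exceeds $(1-\frac\nu2)(1+\nu)\ge1+\frac\nu4$.

Thus every such stack has demand at least $D=1+\frac1{4q^3}$. By Lemma 1, the number of strips used is at most
$$g\Big(\frac kD+3\Big)\le k-\frac k{4q^3+1}+3+K\log_2^2(k+5).$$
For a sufficiently large $C$, this is at most $k$ whenever $k\ge k_0(q)$. ∎

Combining the two ranges of $k$ gives our main result.

**Theorem 6.** *For every fixed integer $q\ge2$ there is a polynomial-time algorithm $A_q$ such that every instance of MSP with $k\ge2$ strips satisfies*
$$A_q(L)\le\max\{q\,h_{\max},\ (1+1/q)\,OPT(L)\}.$$

*Proof.* We use dual approximation [8]. Scale the heights to integers. Then $OPT(L)$ is an integer between 1 and $nh_{\max}$, as one sees by pushing all rectangles down.

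To *test* an integer $t\geq 1$, put $\hat t=\max\{t,\,q^2h_{\max}/(q+1)\}$ and multiply all heights by $T/\hat t$. They are then at most $q+1$. Run Algorithm 4 if $k<k_0(q)$, and Algorithm 5 otherwise. The test succeeds if, within the time bound for normal instances, it yields a packing into $k$ strips with height at most $H$. After scaling back, this packing has height at most
$$(1+1/q)\,\hat t=\max\{(1+1/q)\,t,\ q\,h_{\max}\}.$$

If $t\ge OPT(L)$, the scaled instance is normal, and the test succeeds by Lemma 7 or Lemma 8. Binary search finds a successful $t$ such that $t=1$ or the test of $t-1$ fails. In both cases $t\le OPT(L)$. ∎

**Corollary 1.** *For every fixed $\varepsilon\in(0,\frac12]$ and all $k\ge2$, a packing of height at most*
$$OPT(L)+\max\{h_{\max},\ \varepsilon\,OPT(L)\}$$
*can be found in polynomial time. For $k\ge k_0(\lceil1/\varepsilon\rceil)$ the running time is also polynomial in $1/\varepsilon$.*

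*Proof.* Run $A_2,\dots,A_s$ with $s=\lceil1/\varepsilon\rceil$ and keep the best packing. Let $m=\lfloor OPT(L)/h_{\max}\rfloor$. If $m\ge s$, then $s\,h_{\max}\le OPT(L)$, so $A_s(L)\le(1+\varepsilon)OPT(L)$. Otherwise take $q=m+1\le s$. Then $q\,h_{\max}\le OPT(L)+h_{\max}$ and $OPT(L)/q<h_{\max}$, so $A_q(L)\le OPT(L)+h_{\max}$. For $k\ge k_0(s)$ only Algorithm 5 is called. ∎

## 4 A matching lower bound for MSP

We now extend Zhuk's bound [13], which corresponds to $\alpha=1$, to the whole function $\rho$ of (1). We reduce from the $\mathcal{NP}$-complete problem Partition: given rationals $s_1,\dots,s_n\in(0,1]$ with sum 2, decide whether they can be split into two sets of sum 1.

Let $\beta\in(0,1]$ be rational, put $p=\lfloor1/\beta\rfloor$, and suppose $kp\ge2$. The instance $L_\beta$ consists of

- one rectangle of width $s_i$ and height $\beta$ for each $i$,
- $kp-2$ rectangles of width 1 and height $\beta$, and
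- $k$ rectangles of width 1 and height $1-p\beta$, if this height is positive.

Its area is $k$, so $OPT(L_\beta)\ge1$. Since $1-p\beta<\beta$, we have $h_{\max}=\beta\le\beta\,OPT(L_\beta)$.

**Lemma 9.** *If a partition exists, then $OPT(L_\beta)=1$. Otherwise $OPT(L_\beta)\ge(p+1)\beta$.*

*Proof.* Given a partition, the rectangles of height $\beta$ fill $kp$ shelves. Each strip receives $p$ of these shelves and, if $p\beta<1$, one rectangle of height $1-p\beta$.

Conversely, take a packing of height below $(p+1)\beta$. A rectangle of height $\beta$ has its bottom edge at some $y<p\beta$, so $(y,y+\beta]$ contains a point $j\beta$ with $1\le j\le p$. Rectangles with the same strip and the same $j$ overlap vertically, so their total width is at most 1. This divides the rectangles of height $\beta$ into $kp$ sets of total width at most 1. The added rectangles of width 1 use up $kp-2$ of these sets, and the other two form a partition. ∎

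The assumption $k\ge2$ in Theorem 6 cannot be dropped for $q\ge3$, unless $\mathcal P=\mathcal{NP}$. To see this, take $k=1$ and $\beta=(q+1)/q^2\le\frac12$. If a partition exists, the bound of Theorem 6 equals $1+1/q$. If none exists, the rectangles of widths $s_i$ need height $3\beta$ by the argument above. The added full-width rectangles need a further $1-2\beta$, so $OPT(L_\beta)\ge1+\beta>1+1/q$.

**Theorem 7.** *Let $\alpha\in(0,1]$ be a fixed rational and let $k\ge2$. On instances of MSP with $h_{\max}\le\alpha\,OPT(L)$ there is a polynomial-time algorithm with absolute ratio $\rho(\alpha)$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm has a smaller ratio on these instances, even when $k$ is fixed.*

*Proof.* Let $m=\lfloor1/\alpha\rfloor$. By Theorem 6, $A_{m+1}$ has ratio $\rho(\alpha)$ on these instances.

For the lower bound, note that $L_\beta$ belongs to the class whenever $\beta\le\alpha$. By Lemma 9 with $\beta=\alpha$, a ratio below $(m+1)\alpha$ would decide Partition. By Lemma 9 with $\beta=\frac1{m+1}$, so would a ratio below $1+\frac1{m+1}$. ∎
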